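# When Can an Estimating Equation Preserve Identification?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel distance criteria identify a parameter whenever a conditional moment restriction does. Debiased Machine Learning (DML) U-estimators, however, are roots of as many equations as there are parameters. We ask whether any such system of equations inherits the guarantee of the criterion. In analytic instrumental variable models, equations based on pairs of observations can do so if and only if the model is linear after reparametrization or monotone in a scalar parameter. In general, $p$ U-statistic equations of order $r$ require $pr\ge 2D$, where $D$ counts linearly independent rival parameter values. Order $2D$ is exact for a scalar parameter in linear models with nonlinear restrictions and full-rank instruments. When $D$ is infinite, as in exponential regression and the consumption Euler equation, no smooth function of finitely many U-statistics works, whereas $p+1$ equations of order two always do. In the proxy-variable production model with $d$ inputs, the Kernel-DML equation has at most $4d+1$ roots under a rank condition. For every kernel, a correctly specified and point-identified model attains this number.

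## 1. Introduction

Economic models often determine a parameter $\theta_0\in\mathbb R^p$ through a conditional moment restriction (CMR),
$$
m(Z,\theta):=\mathbb E[\varepsilon(W,\theta)\mid Z]=0\quad\text{a.s.}\tag{1.1}
$$
Domínguez and Lobato (2004) showed by example that replacing (1.1) with finitely many instruments, even optimal ones, can create false solutions. A standard remedy is to minimize
$$
Q(\theta)=\mathbb E[\varepsilon(W_1,\theta)\varepsilon(W_2,\theta)K(Z_1,Z_2)],\tag{1.2}
$$
where $W_1,W_2$ are independent observations and $K$ is a strictly positive definite kernel. The zeros of $Q$ are exactly the solutions of (1.1); see Lavergne and Patilea (2013) and Li, Lu and Song (2026). The researcher therefore needs no identification argument beyond the one for the economic model.

Escanciano and Terschuur (2026), henceforth ET, bring machine learning first steps into this approach, and Yang and Kimoto (2026) extend it to generated conditioning variables. The theory of ET debiases estimating equations built from pairs of observations. Accordingly, their Kernel-DML estimator is a root of a debiased sample version of
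$$
\nabla Q(\theta)=0.\tag{1.3}
$$
ET note that uniqueness of the root in (1.3) is a separate matter, and they assume it. Their framework permits many equations other than (1.3), including U-statistics of higher order. Does any of them carry the guarantee of (1.2)?

There are reasons to hope so. In linear models, pairs of observations already give such an equation; see Escanciano (2018). In addition, U-statistics of higher order can represent every polynomial in population moments, and hence can carry out algebraic elimination.

Our main contribution is to determine how far this goes. We associate with the model a number $D$, the number of linearly independent rivals of the true parameter value. A system of $p$ equations of order $r$ can preserve identification only if $pr\ge2D$. If $D=\infty$, spurious roots also occur for every smooth combination of finitely many U-statistics. With rich instruments, an identification-preserving system then exists if and only if it has order at least two and at least $p+1$ equations. Thus, one additional equation achieves what no increase in order can.

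The argument is as follows. Near a distribution at which (1.1) has two solutions, there are distributions identified at either one. A nondegenerate root survives small perturbations, so the Jacobian of an identification-preserving system must be singular wherever a second solution exists. Its determinant must therefore detect every global failure of identification, and a polynomial of low degree cannot do that.

Our first application is to nonlinear instrumental variable (IV) regression, where we characterize the models for which pairs suffice. Our second is to linear models with nonlinear restrictions, where we find the exact order needed for a scalar parameter. Our third is the production model of ET. With capital and labor as inputs, (1.3) can have nine roots whatever the kernel. This contradicts a sufficient condition for uniqueness stated in their Online Appendix. Their limit theory is unaffected, provided that the root is selected with the criterion.

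The closest work on method is Casalaina-Martin, Frongillo, Morgan and Waggoner (2017). From them we take the observation that a moment of order $r$ is a polynomial of degree $r$ in the distribution, and the idea of trading order against dimension. Their lower bounds come from the geometry of the level sets of the target. Here the restriction at a given parameter value is linear in the distribution, and the bounds come instead from the Jacobian. Komunjer (2012) gives conditions under which given moments identify globally. Dimitriadis, Fissler and Ziegel (2022) characterize single-observation identifying functions when one exists. To our knowledge, neither the order bound nor the nonexistence of identification-preserving equations has been established before.

Section 2 sets up the problem, Section 3 gives the general theory, and Section 4 contains the applications. All proofs are in the appendices.

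## 2. Methodology

### 2.1 Identification-preserving equations

Let $W=(V,Z)$ take values in $\mathcal V\times\mathcal Z$, a product of subsets of Euclidean spaces. Let $\Theta\subseteq\mathbb R^p$ be open. The scalar residual $\varepsilon(v,z,\theta)$ is twice continuously differentiable in $\theta$, with gradient $\varepsilon_\theta$. Throughout, $K$ is bounded and symmetric, and $\iint K\,d\mu\,d\mu>0$ for every nonzero finite signed measure $\mu$.

We fix any first-step limit $\gamma_0$ and suppress it from the notation. The orthogonal adjustment term of ET has mean zero at $\gamma_0$ for every $\theta$, so debiasing does not change the population roots.

A distribution $P$ is *identified at* $\theta_0$ if $\theta_0$ is the only solution of (1.1) in $\Theta$ and the $p$ components of $\mathbb E_P[\varepsilon_\theta(W,\theta_0)\mid Z]$ are linearly independent. In that case $Q$ has the unique zero $\theta_0$, with a positive definite Hessian there.

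A *system of order $r$ with $k$ equations* is
$$
\Psi(P,\theta)=\mathbb E_P[\psi(W_1,\dots,W_r,\theta)]\in\mathbb R^k,\tag{2.1}
$$
where the $W_i$ are independent draws from $P$ and $\psi$ is continuously differentiable in $\theta$. Its sample analogue is a U-statistic. The system is *just-identified* if $k=p$. A root is *nondegenerate* if $\partial_\theta\Psi$ has rank $p$ there, and *spurious* if it does not solve (1.1).

**Definition.** A system *works* at a distribution identified at $\theta_0$ if $\theta_0$ is its only root and is nondegenerate. It *preserves identification* if it works at every identified distribution with finite support.

Uniqueness and nondegeneracy are the two requirements that ET impose on an identifying moment. Without the second, $Q(\theta)=0$ would be a trivial answer, to which standard root-$n$ theory does not apply. Asking for success only on finite supports makes the negative results stronger. Our constructions also work at other distributions, whenever the relevant expectations exist and can be interchanged with derivatives and integrals in $\theta$.

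### 2.2 Rival parameter values

We call $b\in\Theta$ a *rival* of $a\in\Theta$ if, for every $z$, the origin is interior to the convex hull of
$$
\{(\varepsilon(v,z,a),\varepsilon(v,z,b)):v\in\mathcal V\}\subset\mathbb R^2 .
$$
Some distributions then satisfy (1.1) at both $a$ and $b$. The *rival dimension* $D(a)$ is the supremum of the integers $D$ for which $a$ has rivals $b_1,\dots,b_D$ such that
$$
\varepsilon(\cdot,z,a),\ \varepsilon(\cdot,z,b_1),\ \dots,\ \varepsilon(\cdot,z,b_D)
$$
are linearly independent for every $z$. It depends only on the residual.

Some overidentification is needed for the question to have content: if $Z$ takes $p$ values, (1.1) is already a just-identified system.

**Assumption 1** (with $N$ groups). There are a finite set $\mathcal V_1\subseteq\mathcal V$ and disjoint finite sets $\mathcal Z_1,\dots,\mathcal Z_N\subseteq\mathcal Z$ such that, for each $l$:

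(i) for all $\theta\ne\tilde\theta$, the functions $\varepsilon(\cdot,z,\theta)$ and $\varepsilon(\cdot,z,\tilde\theta)$ are linearly independent on $\mathcal V_1$ for some $z\in\mathcal Z_l$;

(ii) for all $\theta$ and $\lambda\ne0$, the same holds for $\varepsilon(\cdot,z,\theta)$ and $\lambda'\varepsilon_\theta(\cdot,z,\theta)$.

We write $\mathcal Z_0=\bigcup_l\mathcal Z_l$. When the residual does not involve $z$, the assumption says that the parametrization is not redundant and that $\mathcal Z$ has at least $N$ points. Larger groups accommodate included exogenous regressors.

**Example (Euler equation).** Let $\varepsilon=\delta Re^{-\kappa c}-1$, where $R>0$ is a gross return, $c\in\mathbb R$ is consumption growth, and $\theta=(\delta,\kappa)$ with $\delta>0$. At $(R,c)=(1,0),(2,0),(1,1)$ the residual equals $\delta-1$, $2\delta-1$ and $\delta e^{-\kappa}-1$. These values determine $\theta$ and have a derivative of full rank. The second value minus twice the first is always one, which rules out proportionality. Hence (i) and (ii) hold.

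If $a$ and $b$ have different values of $\kappa$, the pair of residuals ranges over $(-1,\infty)^2$, so $b$ is a rival of $a$. Exponentials with distinct exponents are linearly independent. Thus $D(a)=\infty$ for every $a$, however small $\Theta$ is.

## 3. Identification Theory

### 3.1 Lower bounds

The first result relates the order of a system to the rival dimension.

**Theorem 1.** *Let Assumption 1 hold with $N=p+2$. If a just-identified system of order $r$ preserves identification, then*
$$
pr\ge2D(a)\qquad\text{for every }a\in\Theta .
$$

Many estimating equations are nonlinear functions of U-statistics. To cover them, suppose that on distributions whose instrument has support $\mathcal Z_0$,
$$
\Psi(P,\theta)=F\big(U(P,\theta),\theta\big)\in\mathbb R^p .\tag{3.1}
$$
Here $U$ is a vector of $s$ moments of the form (2.1), and $F$ is continuously differentiable on an open subset of $\mathbb R^s\times\Theta$.

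Since $\mathcal Z_0$ is finite, conditional expectations given $Z$ are ratios of moments. Hence (3.1) includes the optimal-instrument equation
$$
\mathbb E\big[\,\mathbb E(\varepsilon_\theta\mid Z)\,\mathbb E(\varepsilon^2\mid Z)^{-1}\varepsilon\,\big]=0
$$
and the first-order conditions of continuously updated GMM. It also includes kernel equations whose weights depend smoothly on the law of $Z$ and on finitely many regressions on $Z$.

We call (3.1) *generically regular at $a$* if the following holds for every finite $\mathcal V_0\subseteq\mathcal V$ containing some fixed finite set. Among the distributions with support $\mathcal V_0\times\mathcal Z_0$ that satisfy (1.1) at $a$, those for which $a$ is a nondegenerate root are dense.

**Theorem 2.** *Let Assumption 1 hold with $N=p+1$, and let (3.1) be generically regular at $a$. If*
$$
D(a)>r\{s(p+1)+1\},
$$
*then the system has a nondegenerate spurious root at some identified distribution. This root persists under all sufficiently small changes in the probabilities.*

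For the Euler equation, with an instrument taking three or more values, the conclusion applies to every $r$, $s$ and $F$.

### 3.2 Restoring identification

The obstruction disappears with one more equation. When $D(a)=\infty$, this gives a complete description of the feasible systems.

**Corollary 1.** *Let Assumption 1 hold for every $N$, and let $D(a)=\infty$ for some $a$. An identification-preserving system of order $r$ with $k$ equations exists if and only if*
$$
r\ge2\quad\text{and}\quad k\ge p+1 .
$$

The system $(\nabla Q,Q)$ attains both bounds. In practice its last equation can be used to choose among roots, a classical device reviewed by Small, Wang and Yang (2000).

**Proposition 1.** *Let $P$ be identified at an interior point $\theta_0$ of a compact set $\Theta_c\subset\Theta$, and let $Q$ be twice continuously differentiable. Suppose that continuous random functions $\hat\psi$ and $\hat Q$ converge in probability to $\nabla Q$ and $Q$, uniformly on $\Theta_c$. Let $\hat\theta$ minimize $\hat Q$ over the roots of $\hat\psi$ in $\Theta_c$. Then $\hat\theta$ exists with probability approaching one, and $\hat\theta\to_p\theta_0$.*

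The criterion $\hat Q$ need not be debiased. The asymptotic normality theorem of ET (their Theorem 2) takes consistency as a hypothesis, so it applies to this root under its remaining conditions.

A second way around the obstruction is to know a lower bound on the strength of identification.

**Proposition 2.** *Let $\Theta$ be bounded and convex, and let $\varepsilon(w,\cdot)$ be bounded for each $w$. For any $\delta,C>0$, some just-identified system of finite order works at every identified distribution for which $Q(\theta)\ge\delta|\theta-\theta_0|^2$ on $\Theta$ and $\nabla^2Q$ is bounded by $C$ and $C$-Lipschitz.*

The construction adds to (1.3) a polynomial version of the quasi-posterior mean of Chernozhukov and Hong (2003). Its order depends on $\delta$, whereas the criterion requires no knowledge of $\delta$.

**Remark 3.1.** The lower bounds concern equations in $\theta$ alone. They do not cover systems that also solve for auxiliary unknowns, unless eliminating those unknowns gives the form (3.1).

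## 4. Applications

### 4.1 Nonlinear Instrumental Variables

Let $V=(Y,X)\in\mathbb R\times\mathcal X$ and $\varepsilon=Y-f(X,\theta)$. Write $f_\theta=f(\cdot,\theta)$. We say that $f_a$ and $f_b$ *cross* if their difference takes both signs.

**Theorem 3.** *Let $\Theta$ be connected, let $f(x,\cdot)$ be real analytic for each $x$, and let $\mathcal Z$ have at least $p+2$ points. Suppose that, for some finite $\mathcal X_1\subseteq\mathcal X$, the map $\theta\mapsto(f(x,\theta))_{x\in\mathcal X_1}$ is injective with a derivative of rank $p$ everywhere. A just-identified system of order two that preserves identification exists if and only if at least one of the following holds:*

*(L) $f(x,\theta)=f_*(x)+c(\theta)'u(x)$ for some function $f_*$ and some $\mathbb R^p$-valued functions $c$ and $u$;*

*(M) $p=1$ and no two regression functions cross.*

*One of order one exists if and only if (M) holds.*

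Passing from single observations to pairs therefore adds exactly the linear models. For $f(x,\theta)=\exp(\theta'x)$ on $\mathcal X=\mathbb R^p$, any two regression functions cross and all are linearly independent. Hence $D(a)=\infty$, and no order suffices.

### 4.2 Linear Models with Nonlinear Restrictions

Let $V=(Y,X)\in\mathbb R\times\mathbb R^D$ and
$$
\varepsilon=Y-c(\theta)'X,\qquad c(\theta)=(\theta',h(\theta)')',
$$
where $c(\Theta)$ lies in no affine hyperplane. Then $D(a)=D$. A distribution satisfying (1.1) has *full rank* if the $D$ components of $\mathbb E[X\mid Z]$ are linearly independent. Such a distribution is identified.

**Theorem 4.** *Let $\mathcal Z$ have at least $D+1$ points, and consider just-identified systems.*

*(i) A system of order $2(D-p+1)$ works at every full-rank distribution.*

*(ii) Every system that works at all finitely supported full-rank distributions has order at least $2D/p$. In particular, for $p=1$ the minimal order is exactly $2D$.*

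*(iii) If $D>p$ and $h$ is a polynomial, no system of any order preserves identification.*

For example, $Y=\theta X_1+\theta^2X_2+U$ requires quadruples of observations even under full rank. The bounds in (i) and (ii) agree when $p=1$ or $D=p$. We do not know the exact order in the remaining cases.

### 4.3 Production Functions with a Proxy Variable

Consider the linear specification of ET. For $t=1,2$, log output is
$$
Y_t=\beta_0'H_t+\omega_t+\zeta_t,
$$
where $H_t\in\mathbb R^d$ contains the inputs and $\omega_t$ is productivity. The proxy $I_1$ is strictly monotone in $\omega_1$ given $H_1$, so that $\omega_1=\omega(X)$ for $X=(I_1,H_1)$. Moreover, $\mathbb E[\omega_2\mid X]=\rho_0\omega_1$ and $\mathbb E[\zeta_t\mid X]=0$. With $\gamma_0(X)=\mathbb E[Y_1\mid X]$ and $\theta=(\beta',\rho)'$, restriction (1.1) holds at $\theta_0$ for $Z=X$ and
$$
\varepsilon=Y_2-\beta'H_2-\rho\{\gamma_0(X)-\beta'H_1\}.
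$$

**Assumption 2.** The $2d+1$ components of $H_1$, $\mathbb E[H_2\mid X]$ and $\gamma_0(X)$ are linearly independent in $L_2(P_X)$.

This assumption implies that the distribution is identified at $\theta_0$, even with $\Theta=\mathbb R^{d+1}$.

**Theorem 5.** *(i) Under Assumption 2, the population Kernel-DML equation (1.3) has at most $4d+1$ roots in $\mathbb R^{d+1}$.*

*(ii) Fix any kernel $K$, any $\theta_0$ and any neighborhood of $\theta_0$. Let $X$ be bounded, with linearly independent components and at least $2d+1$ support points. There is a production model with this law of $X$, satisfying Assumption 2, for which (1.3) has exactly $4d+1$ roots. All are nondegenerate and lie in the given neighborhood. Besides $\theta_0$, they consist of $2d$ strict local minima and $2d$ saddle points of $Q$.*

*(iii) Fix a law $P_X$ with finitely many, and at least $2d+1$, support points. Fix $\gamma_0$, strictly monotone in the proxy, such that the components of $(H_1,\gamma_0(X))$ are linearly independent. For any open $\Theta$, no just-identified system of any order works at all finitely supported identified distributions with these $P_X$ and $\gamma_0$.*

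Multiple solutions of finite-instrument production moments are well documented; see Kim, Luo and Su (2019) and Yang and Kimoto (2026). Part (ii) shows that the equation derived from the identification-preserving criterion can have them too. The criterion has the same algebraic form as the Cochrane–Orcutt sum of squares, which can have several minima (Dufour, Gaudry and Liem, 1980). Part (i) is an elementary degree count, of the kind used for continuously updated GMM by Moreira, Newey and Sharifvaghefi (2026). The substance of the theorem lies in parts (ii) and (iii).

**Remark 4.1.** The Online Appendix of ET contains a proposition on identification in the linear specification. Its last assertion is that (1.3) has a unique root if the components of $(H_2-\rho_0H_1,\omega(X))$ are linearly independent. The models in part (ii) satisfy this hypothesis, so the assertion is incorrect. Proposition 1 provides consistency without it.

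## 5. Appendices

### A. Proofs of General Results

#### A.1 Auxiliary lemmas

For a finite set $S\subset\mathcal V\times\mathcal Z$, extend (2.1) to $\mu\in\mathbb R^S$ by
$$
\Psi(\mu,\theta)=\sum_{w_1,\dots,w_r\in S}\psi(w_1,\dots,w_r,\theta)\,\mu(w_1)\cdots\mu(w_r).
$$
This is a homogeneous polynomial of degree $r$ in $\mu$, and it is continuously differentiable in $(\mu,\theta)$. Statements about a positive vector $\mu$ refer to the distribution $\mu/\mu(S)$. Dimension means Hausdorff dimension.

**Lemma 1.** *Consider a just-identified system and a distribution $P^*$ on $S$. Suppose that $P^*$ is a limit of distributions on $S$ identified at $a$, and also a limit of distributions on $S$ identified at $b\ne a$. If the system works along both sequences, then $\det\partial_\theta\Psi(P^*,a)=0$.*

**Proof:** The first sequence gives $\Psi(P^*,a)=0$. If the determinant were nonzero, the implicit function theorem would give roots converging to $a$ along the second sequence. But the only root along that sequence is $b$. ∎

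**Lemma 2.** *Let $O$ be an open subset of a finite-dimensional vector space $L$. Let $\ell_1,\dots,\ell_D:L\to\mathbb R^n$ be linear maps such that $(\ell_1,\dots,\ell_D)$ is onto and each $\ker\ell_j$ meets $O$. Suppose that a polynomial $J$ vanishes on each $O\cap\ker\ell_j$, and that its zero set in $O$ has dimension at most $\dim L-2$. Then $\deg J\ge2D$.*

**Proof:** If $\nabla J$ were nonzero at a zero of $J$ in $O$, the zero set would contain a hypersurface. Hence $J$ and $\nabla J$ vanish on $O\cap\ker\ell_j$. Being polynomials, they vanish on all of $\ker\ell_j$.

Choose linear coordinates $(x_0,x_1,\dots,x_D)$ on $L$, with blocks $x_j=\ell_j$ for $j\ge1$. Every monomial of $J$ then has degree at least two in each of $x_1,\dots,x_D$. Since $J$ is not the zero polynomial, the result follows. ∎

**Lemma 3.** *Let $J$ be a polynomial in $M\in\mathbb R^{n\times D}$. Let $\nu(b)\in\mathbb R^D$ and $y(b)\in\mathbb R^n$ be polynomials in $b\in\mathbb R^p$. Suppose that, for all $b$ in a nonempty open set, $\nu(b)\neq0$ and $J$ vanishes on $\{M:M\nu(b)=y(b)\}$. If*
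$$
\kappa_j(\nu(b_j),y(b_j))\to(\nu^*,y^*),\qquad \nu^*\ne0,
$$
*for some $b_j\in\mathbb R^p$ and scalars $\kappa_j$, then $J$ vanishes on $\{M:M\nu^*=y^*\}$.*

**Proof:** Fix $M$ with $M\nu^*=y^*$, and define
$$
M_b=M-\{M\nu(b)-y(b)\}\nu(b)'/|\nu(b)|^2 .
$$
Then $M_b\nu(b)=y(b)$. The rational function $b\mapsto J(M_b)$ vanishes on an open set, and hence wherever $\nu(b)\ne0$. Rescaling $(\nu(b),y(b))$ does not change $M_b$, so $M_{b_j}\to M$. Thus $J(M)=0$. ∎

For $S=\mathcal V_0\times\mathcal Z_0$, define
$$
\ell_\theta(\mu)=\Big(\sum_{v\in\mathcal V_0}\varepsilon(v,z,\theta)\mu(v,z)\Big)_{z\in\mathcal Z_0},\qquad L_\theta=\ker\ell_\theta .
$$
Let $L_\theta^+$ be the set of strictly positive vectors in $L_\theta$. Up to scale, these are the distributions with support $S$ that satisfy (1.1) at $\theta$.

**Lemma 4.** *Let Assumption 1 hold, and let $1\le D\le D(a)$ be finite. There are $b_1,\dots,b_D\ne a$ such that, for every finite $\mathcal V_0$ containing a certain finite set:*

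*(a) $L_a^+\cap L_{b_j}$ is nonempty for each $j$;*

*(b) the restriction of $(\ell_{b_1},\dots,\ell_{b_D})$ to $L_a$ is onto;*

*(c) for every $c\in\Theta$, the elements of $L_c^+$ that are not identified at $c$ form a set of dimension at most $\dim L_c-(N-p)$.*

*In particular, if $N>p$, the identified elements are dense in $L_c^+$.*

**Proof:** Take rivals $b_1,\dots,b_D$ as in the definition of $D(a)$. Linear independence of finitely many functions is witnessed on a finite set. An interior point of a convex hull is interior to the convex hull of a finite subset. Since $\mathcal Z_0$ is finite, we can require $\mathcal V_0$ to contain $\mathcal V_1$ and all these finite sets.

An interior point of the convex hull of a finite set is a convex combination of all its points with strictly positive weights. Applying this at each $z$ gives (a). Linear independence shows that $(\ell_a,\ell_{b_1},\dots,\ell_{b_D})$ is onto, which gives (b).

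For (c), note that $L_c$ is the direct sum over $z$ of the spaces $\{\mu(\cdot,z)\perp\varepsilon(\cdot,z,c)\}$. Fix $\theta_1\ne c$, and choose $z_l\in\mathcal Z_l$ by Assumption 1(i) for the pair $(c,\theta_1)$. For $\theta$ near $\theta_1$, the $z_l$ component of $\ell_\theta$ is nonzero on the $z_l$ summand of $L_c$ and zero on the others. These $N$ functionals are therefore linearly independent on $L_c$.

The pairs $(\mu,\theta)$, with $\mu\in L_c$ and $\theta$ near $\theta_1$, at which all $N$ vanish form a $C^1$ manifold of dimension $\dim L_c+p-N$. Projecting onto $\mu$ does not increase dimension, and countably many such neighborhoods cover $\Theta\setminus\{c\}$. This bounds the set of $\mu$ for which (1.1) has a second solution.

The set on which the rank condition fails is bounded in the same way. Replace $\varepsilon(\cdot,z,\theta)$ by $\lambda'\varepsilon_\theta(\cdot,z,c)$, let $\lambda$ range over $\mathbb R^p\setminus\{0\}$, and use Assumption 1(ii). ∎

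#### A.2 Identification theory proofs

**Proof of Theorem 1:** Take any finite $1\le D\le D(a)$ and apply Lemma 4. On $L_a$, define
$$
J(\mu)=\det\partial_\theta\Psi(\mu,a).
$$
This polynomial has degree at most $pr$, and it is nonzero at every identified element of $L_a^+$. By Lemma 4(c), its zero set in $L_a^+$ has dimension at most $\dim L_a-2$.

Each element of $L_a^+\cap L_{b_j}$ is a limit of identified elements of $L_a^+$, and also of identified elements of $L_{b_j}^+$. By Lemma 1, $J$ vanishes there. Lemma 2, with $O=L_a^+$, gives $pr\ge2D$. ∎

**Proof of Theorem 2:** Put $t=s(p+1)+1$ and apply Lemma 4 with $D=rt+1$. Take $\mathcal V_0$ large enough for generic regularity. Define a polynomial map $T:L_a\to\mathbb R^t$ of degree at most $r$ by
$$
T(\mu)=\big(\mu(S),\,U(\mu,a),\,\partial_\theta U(\mu,a)\big).
$$
By homogeneity of $U$ and the chain rule, $T(\mu)$ determines whether $a$ is a nondegenerate root of (3.1) at $\mu\in L_a^+$.

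Use linear coordinates $(x_0,x_1,\dots,x_D)$ on $L_a$, with $x_j=\ell_{b_j}$ for $j\ge1$. Let $\varrho\le t$ be the maximal rank of the derivative of $T$. Choose a $\varrho\times\varrho$ minor $\Delta$ of that derivative which is not the zero polynomial. Its degree is at most $\varrho(r-1)$.

The columns of this minor belong to at most $\varrho$ blocks. If $\Delta$ vanishes identically on $\{x_j=0\}$, each of its monomials contains a variable from block $j$, and this can happen for at most $\varrho(r-1)$ blocks. Since $D>\varrho r$, some $j\ge1$ falls in neither category.

By Lemma 4(a), $L_a^+\cap\{x_j=0\}$ is a nonempty open subset of $\{x_j=0\}$. It therefore contains a point $\mu^*$ with $\Delta(\mu^*)\ne0$. Near $\mu^*$, the map $T$ has constant rank $\varrho$. By the constant rank theorem, it sends some neighborhood $O\subseteq L_a^+$ of $\mu^*$ onto a $\varrho$-dimensional submanifold.

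The minor uses no column from block $j$, so the restriction of $T$ to $\{x_j=0\}$ also has rank $\varrho$ at $\mu^*$. Hence $T(O\cap\{x_j=0\})$ contains a neighborhood of $T(\mu^*)$ in that submanifold. It follows that every $\mu\in L_a$ close enough to $\mu^*$ satisfies
$$
T(\mu)=T(\tilde\mu)\quad\text{for some }\tilde\mu\in L_a^+\cap L_{b_j}.
$$

By generic regularity, we can choose such a $\mu$ at which $a$ is a nondegenerate root. Then $a$ is also a nondegenerate root at $\tilde\mu$. By the implicit function theorem, every vector near $\tilde\mu$ has a nondegenerate root near $a$, and thus different from $b_j$. By Lemma 4(c), some of these vectors are identified at $b_j$. ∎

**Proof of Corollary 1:** The system $(\nabla Q,Q)$ has order two. At an identified distribution, its only root is $\theta_0$, and its Jacobian there contains the nonsingular Hessian of $Q$. Unused arguments and zero equations give all larger $r$ and $k$.

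Conversely, nondegeneracy requires $k\ge p$, and Theorem 1 excludes $k=p$. Suppose that a system with $r=1$ preserves identification. Apply Lemma 4 with $N=p+k+1$ and $D=1$, and write $b=b_1$. By density of the identified elements, the linear map $\Psi(\cdot,a)$ vanishes on $L_a^+$. The subspace
$$
\Lambda=\{\mu\in L_b:\Psi(\mu,a)=0\}
$$
therefore contains a strictly positive vector, by Lemma 4(a). Hence $\Lambda\cap L_b^+$ has dimension at least $\dim L_b-k$. By Lemma 4(c), it contains an element identified at $b$. There $a$ is a spurious root, a contradiction. ∎

**Proof of Proposition 1:** On every sufficiently small sphere centered at $\theta_0$, we have $(\theta-\theta_0)'\nabla Q(\theta)>0$. With probability approaching one, the same inequality holds for $\hat\psi$. Brouwer's theorem then gives a root of $\hat\psi$ in the enclosed ball $\mathcal B$. The set of roots is compact, so $\hat\theta$ exists, and
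$$
Q(\hat\theta)\le\sup_{\mathcal B}Q+2\sup_{\Theta_c}|\hat Q-Q|.
$$
The ball is arbitrarily small, so $Q(\hat\theta)\to_p0$. Since $\theta_0$ is the only zero of $Q$ on the compact set $\Theta_c$, consistency follows. ∎

**Proof of Proposition 2:** Put $\lambda=\delta^2/C^2$ and $\bar Q=C\operatorname{diam}(\Theta)^2$. Define $\pi_j(t)=\{1-Q(t)/\bar Q\}^j$ and
$$
\Psi(P,\theta)=\int_\Theta\{\lambda\nabla Q(\theta)+Q(\theta)(\theta-t)\}\,\pi_j(t)\,dt .
$$
A product of pair moments is the mean of a product over disjoint pairs. Hence $\Psi$ is a system of order $2j+2$.

We have $\delta|t-\theta_0|^2\le Q(t)\le C|t-\theta_0|^2/2$, so $\pi_j>0$. Let $\bar t_j$ be the mean of the density proportional to $\pi_j$. Fix a small $\eta>0$. Then $\pi_j\le(1-\delta\eta^2/\bar Q)^j$ outside the ball of radius $\eta$ around $\theta_0$. Inside the ball of radius $\eta\sqrt{\delta/C}$, we have $\pi_j\ge(1-\delta\eta^2/(2\bar Q))^j$. By convexity and boundedness of $\Theta$, the second ball meets $\Theta$ in a volume bounded below uniformly in $\theta_0$. Thus $\bar t_j\to\theta_0$ uniformly over the stated distributions.

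Fix $j$ such that $|\bar t_j-\theta_0|\le\lambda$ for all of them, and write $x=|\theta-\theta_0|$. Since $\nabla^2Q(\theta_0)\succeq2\delta I$, Taylor's theorem gives $(\theta-\theta_0)'\nabla Q(\theta)\ge2\delta x^2-Cx^3$. Therefore
$$
\frac{(\theta-\theta_0)'\Psi(P,\theta)}{\int\pi_j}\ \ge\ x^2\,(2\lambda\delta-2C\lambda x+\delta x^2)\ \ge\ \lambda\delta x^2 .
$$
So there is no root other than $\theta_0$. At $\theta_0$ the system vanishes, and its Jacobian $\lambda\nabla^2Q(\theta_0)\int\pi_j$ is nonsingular. ∎

### B. Proofs for the Applications

**Proof of Theorem 3:** Since $\varepsilon(1,x,\theta)-\varepsilon(0,x,\theta)=1$, Assumption 1 holds with $\mathcal V_1=\{0,1\}\times\mathcal X_1$ and $N=p+2$. The pairs $(y-f_a(x),y-f_b(x))$ fill lines parallel to the diagonal, so $b$ is a rival of $a$ exactly when $f_b$ crosses $f_a$. Consequently, $D(a)$ is the dimension of
$$
\mathcal F_a=\operatorname{span}\{f_b-f_a:\ f_b\text{ crosses }f_a\}.
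$$

*Necessity.* Suppose that (M) fails. If $p=1$, some pair crosses by definition. If $p\ge2$, fix any $a$. The rank assumption gives two points $x$ and a direction in $\theta$ along which $f(x,\cdot)$ has derivatives $1$ and $-1$ at $a$. So again some $f_b$ crosses $f_a$. In both cases the rivals of some $a$ form a nonempty open set.

If a system of order $r\le2$ preserves identification, Theorem 1 gives $\dim\mathcal F_a\le pr/2\le p$. Let $\varphi$ be a finite linear combination of point evaluations that annihilates $\mathcal F_a$. The analytic function $\theta\mapsto\varphi(f_\theta-f_a)$ vanishes on an open set, and hence on $\Theta$. A function annihilated by every such $\varphi$ belongs to the finite-dimensional space $\mathcal F_a$. Thus $f_\theta-f_a\in\mathcal F_a$ for all $\theta$, which is (L). The rank assumption now forces $\dim\mathcal F_a\ge p$, which excludes $r=1$.

*Sufficiency of (L).* Take $\psi=K(Z_1,Z_2)u(X_1)\varepsilon(W_2,\theta)$. Then
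$$
\Psi(P,\theta)=G\{c(\theta_0)-c(\theta)\},\qquad G=\mathbb E[K(Z_1,Z_2)u(X_1)u(X_2)'].
$$
The assumptions on $f$ imply that $c$ is injective and differentiable. At an identified distribution, $\partial_\theta c(\theta_0)$ is nonsingular and $\mathbb E[u(X)\mid Z]$ has linearly independent components. Hence $G$ is positive definite and the system works.

*Sufficiency of (M).* Take $\psi=\varepsilon$. Since $f_\theta-f_{\theta_0}$ does not change sign, $\mathbb E[\varepsilon(W,\theta)]=0$ forces $f_\theta=f_{\theta_0}$ a.s. Identification then gives $\theta=\theta_0$. The derivative $\partial_\theta f(\cdot,\theta_0)$ does not change sign either, because otherwise a nearby function would cross $f_{\theta_0}$. It is not a.s. zero, so its mean is nonzero. ∎

**Proof of Theorem 4:** (i) Define
$$
G=\mathbb E[K(Z_1,Z_2)X_1X_2'],\qquad g(\theta)=\mathbb E[K(Z_1,Z_2)X_1\varepsilon(W_2,\theta)]=G\{c(\theta_0)-c(\theta)\},
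$$
where subscripts on $X$ index observations. Partition $G$ and $g$ into their first $p$ and last $D-p$ coordinates, and set
$$
\Psi=\det(G_{22})\,g_1-G_{12}\operatorname{adj}(G_{22})\,g_2,
$$
with $\Psi=g$ if $D=p$. This is a polynomial of degree $D-p+1$ in pair moments, so it is a system of order $2(D-p+1)$. Under full rank, $G$ is positive definite and
$$
\Psi=\det(G_{22})\,(G_{11}-G_{12}G_{22}^{-1}G_{21})(\theta_0-\theta).
$$
Hence the system works.

(ii) Let $Z$ be uniform on $D+1$ points. Let $(Y,X)$ be supported on the vertices of a simplex in $\mathbb R^{D+1}$ that contains the origin in its interior. A law on these vertices is determined by its mean and is an affine function of it.

For a small matrix $M\in\mathbb R^{(D+1)\times D}$, let $P_{M,\theta}$ be the distribution under which the conditional means of $X'$ are the rows of $M$ and those of $Y$ are the entries of $Mc(\theta)$. It satisfies (1.1) at $\theta$. Fix $a$. The function
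$$
J(M)=\det\partial_\theta\Psi(P_{M,a},\theta)\big|_{\theta=a}
$$
is a polynomial of degree at most $pr$. It is nonzero at all small matrices of rank $D$, and the remaining matrices form a set of codimension two.

Put $\nu(b)=c(b)-c(a)$ for $b\ne a$. If $M$ is small and $M\nu(b)=0$, then $P_{M,a}=P_{M,b}$. Approximating $M$ by matrices of rank $D$ and using Lemma 1 gives $J(M)=0$. Since $J$ is a polynomial,
$$
J=0\quad\text{on }\{M:M\nu(b)=0\}\quad\text{for all }b\in\Theta\setminus\{a\}.\tag{B.1}
$$
Choose $b_1,\dots,b_D$ such that the $\nu(b_j)$ form a basis of $\mathbb R^D$. Lemma 2, with $\ell_j(M)=M\nu(b_j)$, gives $pr\ge2D$.

(iii) An identification-preserving system would satisfy (B.1). The degree $e$ of $h$ is at least two, because $c(\Theta)$ lies in no hyperplane. Choose $\lambda$ at which the homogeneous part $h_e$ of degree $e$ is nonzero. As $t\to\infty$,
$$
t^{-e}\nu(a+t\lambda)\to\nu^*=(0',h_e(\lambda)')' .
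$$
By Lemma 3 with $y=0$, we have $J(M)=0$ whenever $M\nu^*=0$.

Take a small $M$ whose kernel is spanned by $\nu^*$. The first $p$ coordinates of $\nu^*$ are zero. Therefore $M\{c(\theta)-c(a)\}=0$ implies $\theta=a$, and $M\,\partial_\theta c(a)$ has rank $p$. Thus $P_{M,a}$ is identified at $a$ although $J(M)=0$, a contradiction. ∎

**Proof of Theorem 5:** Equip $L_2(P_X)$ with the inner product $\langle f,g\rangle=\mathbb E[f(X)g(\tilde X)K(X,\tilde X)]$, where $\tilde X$ is an independent copy of $X$. Write
$$
u=\beta-\beta_0,\qquad \tau=\rho-\rho_0,\qquad B=H_1,\qquad C=\mathbb E[H_2\mid X]-\rho_0H_1 .
$$
Since $\gamma_0=\beta_0'B+\omega$, the model gives
$$
-m(X,\theta)=u'(C-\tau B)+\tau\omega,\qquad Q(\theta)=\|u'(C-\tau B)+\tau\omega\|^2 .\tag{B.2}
$$
Assumption 2 says that the components of $(B,C,\omega)$ are linearly independent. By (B.2), it implies identification.

*Part (i).* For each $\tau$, $Q$ is a strictly convex quadratic function of $u$. Its critical points therefore correspond one to one to those of
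$$
q(\tau)=\min_uQ=\tau^2\operatorname{dist}\big(\omega,\operatorname{span}(C-\tau B)\big)^2=\tau^2\,\frac{G_1(\tau)}{G_0(\tau)} .
$$
Here $G_0$ and $G_1$ are the Gram determinants of $C-\tau B$ and of $(C-\tau B,\omega)$. Both are positive polynomials of degree exactly $2d$. In particular, $q(\tau)\to\infty$ as $|\tau|\to\infty$. Moreover,
$$
G_0^2\,q'=2\tau G_0G_1+\tau^2(G_1'G_0-G_1G_0').\tag{B.3}
$$
The leading terms in the last parenthesis cancel, so (B.3) has degree exactly $4d+1$. This proves (i).

The Schur complement of the $u$ block in the Hessian of $Q$ at a critical point is $q''$. Hence simple roots of (B.3) give nondegenerate roots of (1.3). They are local minima of $Q$ if $q''>0$ and saddle points if $q''<0$.

*Part (ii).* We construct $C$ and $\omega$. Applying the same invertible matrix to $B$ and $C$ only reparametrizes $u$, so we may suppose that $B_1,\dots,B_d$ are orthonormal. Let $e_0$ be the normalized residual from projecting $I_1$ on $B$. Choose bounded functions $e_1,\dots,e_d$ of $X$ that extend $B_1,\dots,B_d,e_0$ to an orthonormal family.

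Define nonzero constants $c_1,\dots,c_d$ by the partial fraction expansion
$$
R(\tau)=\prod_{j=1}^d\frac{\tau-j}{\tau-d-j}=1+\sum_{j=1}^d\frac{c_j}{\tau-d-j}.
$$
For $\alpha>0$ and $\eta\ge0$, put
$$
C_j=(d+j)B_j+\alpha e_0+\eta e_j,\qquad \omega=e_0+\alpha^{-1}\sum_{j=1}^dc_jB_j .
$$

First let $\eta=0$. For every $\tau$, the components of $C-\tau B$ are linearly independent and span a hyperplane of $\operatorname{span}(B,e_0)$. If $\tau$ is not a pole of $R$, a normal vector to this hyperplane is $e_0+\alpha\sum_jB_j/(\tau-d-j)$. If $\tau=d+j$, a normal vector is $B_j$. Hence
$$
q(\tau)=\frac{\tau^2R(\tau)^2}{1+\alpha^2\sum_j(\tau-d-j)^{-2}}\ \text{ away from the poles},\qquad q(d+j)=\frac{(d+j)^2c_j^2}{\alpha^2}.
$$

Consider the $4d+1$ points
$$
0,\ \tfrac12,\ 1,\ \dots,\ d-\tfrac12,\ d,\qquad d+1,\ d+\tfrac32,\ \dots,\ 2d,\ 2d+\tfrac12 .
$$
In the first group, $q$ is zero at the integers and positive at the half-integers. In the second group, as $\alpha\to0$, $q$ diverges at the integers and stays bounded at the half-integers. For small $\alpha$, the values of $q$ at these points therefore alternate strictly between low and high, beginning and ending with a low value.

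Fix such an $\alpha$. By continuity, the alternation persists for small $\eta>0$, and then $(B,C,\omega)$ has linearly independent components. Since $q$ diverges at infinity, it has at least $2d+1$ local minima and $2d$ local maxima. These account for all $4d+1$ roots of (B.3), so every root is simple.

Multiplying both $C$ and $\omega$ by $\sigma>0$ multiplies each critical point $(u,\tau)$ by $\sigma$, by (B.2). A small $\sigma$ thus places all the roots in the given neighborhood.

Finally, set
$$
H_2=\rho_0H_1+C(X),\qquad \omega_1=\omega(X),\qquad \omega_2=\rho_0\omega_1+\xi,\qquad Y_t=\beta_0'H_t+\omega_t+\zeta_t,
$$
where $\xi,\zeta_1,\zeta_2$ are bounded, centered and independent of $X$. The function $\omega$ is linear in $(I_1,H_1)$ with a nonzero coefficient on $I_1$, so the proxy is strictly monotone. This is a production model with the required properties.

*Part (iii).* Suppose that such a system exists, and fix $a=(\beta_0',\rho_0)'\in\Theta$. Regard $B=H_1$ and $C$ as matrices, and $\omega=\gamma_0-B\beta_0$ as a vector, with rows indexed by the support of $X$.

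Choose $C^*$ whose first column is that of $B$, and whose other columns, together with $\omega$ and the columns of $B$, are linearly independent. Also choose a small open ball $\mathcal B\subset\Theta$ of points $b=a+(u',\tau)'$ on which $u$ is bounded away from zero. Let $O$ be a bounded open set of matrices that contains $C^*$ and meets $\{C:Cu=\tau(Bu-\omega)\}$ for every $b\in\mathcal B$.

For $C\in O$ and $\theta\in\mathcal B\cup\{a\}$, define $P_{C,\theta}$ as follows. Let $X$ have law $P_X$, and let $Y_1=\gamma_0(X)$. Let $\mathbb E[H_2\mid X]$ be given by $\rho_0B+C$, and choose $\mathbb E[Y_2\mid X]$ so that (1.1) holds at $\theta$. Support $(Y_2,H_2)$ on the vertices of one simplex large enough to contain all these means in its interior. Each $P_{C,\theta}$ is a production model with parameter $\theta$ and $\omega_t=Y_t-\beta'H_t$. Its probabilities are affine in $C$, so
$$
J(C)=\det\partial_\theta\Psi(P_{C,a},\theta)\big|_{\theta=a}
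$$
is a polynomial in $C$.

If $C\in O$, $b\in\mathcal B$ and $Cu=\tau(Bu-\omega)$, then $P_{C,a}=P_{C,b}$ by (B.2). The matrices $C$ for which Assumption 2 holds are dense, so Lemma 1 gives $J(C)=0$. Since $J$ is a polynomial, it vanishes on the entire affine space $\{C:Cu=\tau(Bu-\omega)\}$, for every $b\in\mathcal B$.

Apply Lemma 3 with $\nu(b)=u$ and $y(b)=\tau(Bu-\omega)$, along $\tau=1$ and $u=(t,0,\dots,0)'$ with $t\to\infty$. It shows that $J$ vanishes whenever $C$ and $B$ have the same first column. In particular, $J(C^*)=0$.

However, $P_{C^*,a}$ is identified at $a$. If $(C^*-\tau B)u+\tau\omega=0$, the coefficient on $\omega$ gives $\tau=0$, and then $u=0$. The columns of $(C^*,\omega)$ are linearly independent, which is the rank condition. This contradicts nondegeneracy of the system at $P_{C^*,a}$. ∎

## References

Casalaina-Martin, S., R. Frongillo, T. Morgan, and B. Waggoner (2017): "Multi-Observation Elicitation," *Conference on Learning Theory*; arXiv:1706.01394.

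Chernozhukov, V., and H. Hong (2003): "An MCMC Approach to Classical Estimation," *Journal of Econometrics*, 115, 293–346.

Dimitriadis, T., T. Fissler, and J. Ziegel (2022): "Osband's Principle for Identification Functions," arXiv:2208.07685.

Domínguez, M. A., and I. N. Lobato (2004): "Consistent Estimation of Models Defined by Conditional Moment Restrictions," *Econometrica*, 72, 1601–1615.

Dufour, J.-M., M. J. I. Gaudry, and T. C. Liem (1980): "The Cochrane–Orcutt Procedure: Numerical Examples of Multiple Admissible Minima," *Economics Letters*, 6, 43–48.

Escanciano, J. C. (2018): "A Simple and Robust Estimator for Linear Regression Models with Strictly Exogenous Instruments," *Econometrics Journal*, 21, 36–54.

Escanciano, J. C., and J. R. Terschuur (2026): "Debiased Machine Learning U-Statistics," arXiv:2206.05235, revised version; first posted June 2022.

Kim, K. I., Y. Luo, and Y. Su (2019): "A Robust Approach to Estimating Production Functions: Replication of the ACF Procedure," *Journal of Applied Econometrics*, 34, 612–619.

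Komunjer, I. (2012): "Global Identification in Nonlinear Models with Moment Restrictions," *Econometric Theory*, 28, 719–729.

Lavergne, P., and V. Patilea (2013): "Smooth Minimum Distance Estimation and Testing with Conditional Estimating Equations: Uniform in Bandwidth Theory," *Journal of Econometrics*, 177, 47–59.

Li, Y., H. Lu, and X. Song (2026): "Kernel Minimum Distance Estimation and Testing with Conditional Moment Restrictions: A Unified Framework," arXiv:2607.16605.

Moreira, M. J., W. K. Newey, and M. Sharifvaghefi (2026): "An Algebraic Approach to Continuously Updating GMM: Estimation and Inference," arXiv:2609.36445.

Small, C. G., J. Wang, and Z. Yang (2000): "Eliminating Multiple Root Problems in Estimation," *Statistical Science*, 15, 313–341.

Yang, T., and R. Kimoto (2026): "Identification Preserving Estimation with Nonparametric/Machine Learning Generated Conditioning Variables," arXiv:2611.38545.
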